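# The Worst Mini-Batch for Batch Normalization: Exact Separation Probabilities at Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch normalization (BN) places each neuron's hyperplane through the mean of the mini-batch. Riedi, Balestriero and Baraniuk showed that, at Gaussian initialization, this hyperplane fails to separate two $K$-point clusters of spread $\delta$ and half distance $r$ with probability $O(K\delta/r)$. Under the same hypotheses, and for all $K$ above an absolute constant, we determine the exact worst-case probability. It is attained only by two regular simplices in orthogonal subspaces. It is strictly smaller than the bound that follows from the recently proved simplex inequality for Gaussian maxima, whose extremal configuration is incompatible with BN's centering. For every $K\ge2$ the failure probability is at most $\operatorname{erf}\big(\delta\sqrt{\log(2K)/(r^2-\delta^2)}\big)$, and this is asymptotically exact. The spread that BN tolerates is therefore of order $r/\sqrt{\log K}$ rather than $r/K$.

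**Keywords:** Batch normalization, random hyperplanes, Gaussian maxima, regular simplex

## 1. Introduction

Batch normalization (Ioffe and Szegedy, 2015) is usually studied through its effect on optimization (Santurkar et al., 2018). A second line of work asks where it puts the hyperplanes that partition a network's input space (Balestriero and Baraniuk, 2022; Qi et al., 2026). Within that line, Riedi, Balestriero and Baraniuk (henceforth RBB) showed that BN helps an untrained neuron separate clusters. This paper finds the optimal form of their theorem.

A BN neuron with weights $w\in\mathbb R^D$, $D\ge 2$, has a pre-activation proportional to $w^\top(z-g)$, where $g$ is the mini-batch mean. We take $w$ standard Gaussian. The batch consists of two clusters $U=\{u_1,\dots,u_K\}$ and $V=\{v_1,\dots,v_K\}$ with $K\ge2$. We call it *admissible* if there are centers $u,v$ with

$$\|u_k-u\|\le\delta,\qquad \|v_k-v\|\le\delta,\qquad \|u-v\|=2r,\qquad g=\tfrac12(u+v),\tag{1}$$

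where $0<\delta<r$. We write $U\parallel V$ when the pre-activation has one strict sign on $U$ and the opposite sign on $V$. For admissible batches with $r>2\delta$, Theorem 2 of RBB states that

$$P[U\nparallel V]\le\frac2\pi\cdot\frac{2K-1}{r/\delta-1}.\tag{2}$$

Other separation bounds for random hyperplanes are stated in terms of a margin (Karnin et al., 2011; Dirksen et al., 2022) or concern two full balls (Schavemaker, 2025). The strongest tool we know for finite clusters comes from elsewhere. Mulgund (2026b) proved that the regular simplex gives the stochastically largest Gaussian maximum. Jin et al. (2026) proved a spherical strengthening and derived the spherical mean width inequality from it. These results bound the failure probability by that of a single regular simplex with $2K$ vertices (Proposition 2). No admissible batch attains that bound, because centering imposes a linear relation that this simplex violates. The extremal problem for BN is thus a constrained one.

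**Main result: The exact worst case.** For i.i.d. standard Gaussians $Z_1,\dots,Z_K$ with average $\bar Z$, put $M_K=\sqrt{K/(K-1)}\,\max_k(Z_k-\bar Z)$. Let $M_K'$ be an independent copy, and define

$$a=\frac{\delta}{\sqrt{r^2-\delta^2}},\qquad p_K(a)=E\operatorname{erf}\Big(\frac{a\max(M_K,M_K')}{\sqrt2}\Big).\tag{3}$$

Theorem 3 shows that $P[U\nparallel V]\le p_K(a)$ whenever $r\ge2\delta$ and $K$ exceeds an absolute constant $K_0$. It also identifies all cases of equality. The value $p_K(a)$ is strictly below the single-simplex bound, although the two agree to first order as $K\to\infty$. We do not estimate $K_0$, and for smaller $K$ we obtain two-sided bounds rather than the exact value.

**Bonus result: Unbalanced and low-dimensional clusters.** Proposition 7 drops the assumptions of equal cluster sizes and $g=(u+v)/2$. Its bound depends on the smaller of $\sqrt{2\log K}$ and $\sqrt d$, where $d$ is the dimension of the clusters.

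## 2. Background: Gaussian Orthants and Regular Simplices

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $\bar\Phi=1-\Phi$. For an $n\times n$ correlation matrix $R=(\rho_{ij})$ and $X\sim N(0,R)$, put

$$F_R(\tau)=P[X_i\le\tau_i\text{ for all }i],\qquad F_R(t)=F_R(t\mathbf 1).$$

This function is continuous in $R$. We write $\partial_i=\partial/\partial\tau_i$ and $\partial_S=\prod_{i\in S}\partial_i$. The principal submatrix on $S$ is $R_S$, and $R_{Sk}=(\rho_{ik})_{i\in S}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

**Five facts.**

(A) For nonsingular $R$, the function $F_R(\tau)$ is smooth and $\partial F_R/\partial\rho_{ij}=\partial_i\partial_jF_R$ (Plackett, 1954). Moreover $\partial_SF_R=p_SQ_S$, where $p_S$ is the density of $X_S$ at $\tau_S$ and $Q_S=P[X_k\le\tau_k\ \forall k\notin S\mid X_S=\tau_S]$.

(B) If $R\le R'$ entrywise, then $F_R\le F_{R'}$ (Slepian, 1962).

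(C) Let $t,\rho\ge0$. If all $\tau_i\ge t$ and all off-diagonal entries of $R$ are at most $\rho$, then
$$\Big|F_R(\tau)-\prod_i\Phi(\tau_i)\Big|\le e^{-t^2/(1+\rho)}\sum_{i<j}|\rho_{ij}|.$$

(D) For nonsingular $R$ and $i\in S$,
$$\partial_i\partial_SF_R=-(R_S^{-1}\tau_S)_i\,\partial_SF_R-\sum_{k\notin S}(R_S^{-1}R_{Sk})_i\,\partial_{S\cup\{k\}}F_R.$$

(E) For $n\ge 2$ and $t>0$, $F_R(t)\ge P[M_n\le t]$. Equality holds only if every off-diagonal entry equals $-1/(n-1)$ (Mulgund, 2026b, Theorem 1.1).

**Arguments for (C) and (D).** Fact (C) is a form of the comparison lemma of Berman (1964). Integrate (A) along the segment from $I$ to $R$ and use $Q_{\{i,j\}}\le1$. The bivariate density with correlation $s\le\rho$ is at most $(2\pi)^{-1}(1-s^2)^{-1/2}e^{-t^2/(1+\rho)}$ at $(\tau_i,\tau_j)$, which gives the claim. Fact (D) is the product rule, since $Q_S$ depends on $\tau$ only through the quantities $\tau_k-R_{Sk}^\top R_S^{-1}\tau_S$.

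**What BN adds.** From now on $n=2K$, and $\varepsilon=(1,\dots,1,-1,\dots,-1)^\top$ has $K$ entries of each sign. Centering will force $\varepsilon^\top R\varepsilon$ to vanish unless some thresholds are raised. The extremal matrix in (E) has $\varepsilon^\top R\varepsilon>n$.

Our candidate is instead the block-diagonal matrix $R_*$ with two $K\times K$ blocks, each having unit diagonal and off-diagonal entries $-1/(K-1)$. It satisfies $R_*\mathbf 1=R_*\varepsilon=0$, and
$$F_*(t):=F_{R_*}(t)=P[\max(M_K,M_K')\le t].$$

## 3. Single Hidden Layer: The Worst Case for BN Separation

**From clusters to orthants.** Put $e=(u-v)/(2r)$ and $r'=(r^2-\delta^2)/r$. A *twin-simplex batch* is one of the form

$$u_k=g+r'(e+a\xi_k),\qquad v_k=g-r'(e+a\xi_{K+k}),$$

where $\xi_1,\dots,\xi_n\perp e$ have Gram matrix $R_*$. Its clusters are regular simplices with orthogonal direction spaces. It exists exactly when $D\ge2K-1$. It is admissible because $(r-r')^2+(ar')^2=\delta^2$ and each block of the $\xi_i$ sums to zero.

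**Lemma 1** *Every admissible batch yields a correlation matrix $R$ and a vector $b\in[0,1]^n$ such that*

$$P[U\parallel V]\ge2a\int_0^\infty\varphi(at)\,F_R\big(t(\mathbf 1+b)\big)\,dt,\tag{4}$$

$$\varepsilon^\top R\varepsilon\le2(1+a^2)\,\|R\|\sum_ib_i.\tag{5}$$

*We have $(R,b)=(R_*,0)$ exactly for twin-simplex batches, and for these $P[U\nparallel V]=p_K(a)$.*

**Proof** Put $x_k=u_k-g$ and $x_{K+k}=g-v_k$. Then $\|x_i-re\|\le\delta$. Since $g$ is the batch mean, $\sum_i\varepsilon_ix_i=0$.

Write $x_i=r'(\eta_ie+a\sigma_i\xi_i)$ with $\sigma_i\ge0$ and unit vectors $\xi_i\perp e$. Let $R$ be the Gram matrix of the $\xi_i$. Because $r/r'=1+a^2$, the ball condition reads
$$(\eta_i-1)^2+a^2\sigma_i^2\le a^2(2\eta_i-1).$$
Hence $\eta_i\ge(1+\sigma_i^2)/2\ge\sigma_i$. Also $r'a\sigma_i\le\delta$, that is, $\sigma_i^2\le1+a^2$.

Put $b_i=\min(\eta_i/\sigma_i-1,\,1)$, with $b_i=1$ if $\sigma_i=0$. If $b_i<1$, then $(\sigma_i-1)^2\le2\sigma_ib_i$. If $b_i=1$, then $(\sigma_i-1)^2\le1+a^2$. The relation $\sum_i\varepsilon_i\sigma_i\xi_i=0$ gives
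$$\varepsilon^\top R\varepsilon=\Big\|\sum_i\varepsilon_i(1-\sigma_i)\xi_i\Big\|^2\le\|R\|\sum_i(1-\sigma_i)^2,$$
and (5) follows.

The variable $Z=w^\top e$ is independent of the $X_i=-w^\top\xi_i$. By symmetry,
$$P[U\parallel V]=2P[w^\top x_i>0\ \forall i]=2P[a\sigma_iX_i<\eta_iZ\ \forall i].$$
Restricting to $Z=at>0$ proves (4).

If $b_i=0$, then $\sigma_i=\eta_i\ge(1+\sigma_i^2)/2$, so $\sigma_i=\eta_i=1$. Thus $(R,b)=(R_*,0)$ describes the twin-simplex batches. For them $\max_iX_i\ge0$, so (4) is an equality, and
$$P[U\nparallel V]=2a\int_0^\infty\varphi(at)(1-F_*(t))\,dt=p_K(a).\qquad\blacksquare$$

**Separating clusters of any size.** Ignoring the constraint (5) gives the bound available from earlier work.

**Proposition 2 [Single-simplex bound]** *For every $K\ge2$ and every admissible batch,*

$$P[U\nparallel V]\le\bar p_K(a):=E\operatorname{erf}\big(aM_{2K}/\sqrt2\big)\le\operatorname{erf}\big(a\sqrt{\log2K}\big).\tag{6}$$

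*Moreover $p_K(a)<\bar p_K(a)$, and $p_K(a)/\operatorname{erf}(a\sqrt{\log2K})\to1$ as $K\to\infty$, uniformly in $a>0$.*

The right side of (6) is at most $2a\sqrt{\log(2K)/\pi}$, which is below (2) for all $K\ge2$. For a batch of 256 points with $\delta=r/100$, bound (2) exceeds 1, while (6) is below $0.027$. If $K\to\infty$ and $a\sqrt{\log K}\to c$, the worst-case failure probability over all dimensions tends to $\operatorname{erf}(c)$.

**Proof** The first inequality follows from (4), $b\ge0$ and (E). The second follows from the concavity of erf on $[0,\infty)$ and the standard bound $EM_n\le\sqrt{2\log n}$. The equality case of (E) gives $p_K<\bar p_K$. Concavity also gives
$$p_K(a)\ge\operatorname{erf}\big(a\sqrt{\log2K}\big)\;E\min\Big(1,\frac{M_K}{\sqrt{2\log2K}}\Big).$$
The last factor tends to 1, since $M_K/\sqrt{2\log K}\to1$ in probability. ∎

**Separating the worst clusters.** We now take the constraint into account.

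**Theorem 3 [Exact worst case]** *For every $a_0>0$ there is a $K_0$ with the following property. If $K\ge K_0$ and $a\le a_0$, then every admissible batch, in any dimension, satisfies*

$$P[U\nparallel V]\le p_K(a),\tag{7}$$

*with equality if and only if it is a twin-simplex batch.*

The range $r\ge2\delta$ corresponds to $a_0=1/\sqrt3$, so one absolute constant $K_0$ covers all spreads allowed in (2). As in RBB, the clusters may be replaced by their convex hulls.

One might additionally require $u$ and $v$ to be the centroids of the clusters. The batch $u_k=u+\delta\xi_k$, $v_k=v-\delta\xi_{K+k}$, with Gram matrix $R_*$, meets this requirement. It fails with probability $p_K(\delta/r)\ge\sqrt{1-\delta^2/r^2}\;p_K(a)$. So (7) keeps the optimal leading constant as $\delta/r\to0$ in that setting too.

The proof does not use (E). Put $L=\log n$, define $t_*$ by $n\bar\Phi(t_*)=1/8$, and set
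$$\omega(t)=\frac{\varphi(at)}{\varphi(at_*)},\qquad J(R,b)=\int_0^\infty\omega(t)\big[F_R(t(\mathbf 1+b))-F_*(t)\big]\,dt.$$
Call $R$ *incoherent* if
$$\rho_{ij}\le L^{-1/2}\quad(i\ne j)\qquad\text{and}\qquad\|R\|\le n^{4/5}.$$
The first condition is one-sided, so correlations equal to $-1$ are allowed.

The following three lemmas hold for $n$ large in terms of $a_0$. All $o(1)$ terms are uniform in $R$, $b$ and $a\le a_0$. The proofs are in Appendix A.

**Lemma 4** *If $J(R,0)\le0$, then $R$ is incoherent.*

**Lemma 5** *If $R$ is incoherent, then*
$$J(R,0)\ge n^{-2-o(1)}\|R-R_*\|_F^2-n^{-2+o(1)}\,\varepsilon^\top R\varepsilon.$$

**Lemma 6** *If $R$ is incoherent and $b\in[0,1]^n$, then $J(R,b)-J(R,0)\ge n^{-1-o(1)}\sum_ib_i$.*

**Proof of Theorem 3** Suppose that $P[U\nparallel V]\ge p_K(a)$, and take $(R,b)$ from Lemma 1. By (4), $J(R,0)\le J(R,b)\le0$. Hence $R$ is incoherent, and (5) gives $\varepsilon^\top R\varepsilon\le2(1+a_0^2)n^{4/5}\sum_ib_i$. Adding Lemmas 5 and 6,
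$$0\ge J(R,b)\ge n^{-2-o(1)}\|R-R_*\|_F^2+\big(n^{-1-o(1)}-n^{-6/5+o(1)}\big)\sum_ib_i.$$
For large $n$ both coefficients are positive, so $R=R_*$ and $b=0$. By Lemma 1 the batch is a twin-simplex batch, and every such batch gives equality in (7). ∎

**Separating unbalanced or low-dimensional clusters.** Standard tools preserve the rate in (6) under weaker hypotheses.

**Proposition 7 [Arbitrary batch mean]** *Let $U$ and $V$ lie in balls of radius $\delta$ whose centers are $2r$ apart. Let each have at most $K$ points and affine dimension at most $d\ge1$. Suppose the smaller cluster is a fraction $\vartheta$ of the batch and $r_0:=2\vartheta r-2\delta>0$. Then the hyperplane through the batch mean satisfies*
$$P[U\nparallel V]\le\operatorname{erf}\Big(\frac{\delta(\Lambda+2)}{\sqrt2\,r_0}\Big),\qquad\Lambda^2=d\big(1-K^{-2/d}\big)\le\min(d,\,2\log K).$$

**Proof** We have $g=g_0+m$, where $\|m\|\le\delta$ and $g_0$ lies on the segment $[u,v]$ at distance at least $2\vartheta r$ from both ends. Hence all $u_k-g$ and $g-v_k$ have $e$-component at least $r_0$.

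Let $w'$ be the component of $w$ orthogonal to $e$. Put $Y_U=\max_kw'^\top(u-u_k)$, $Y_V=\max_kw'^\top(v_k-v)$ and
$$Y=\max(Y_U,Y_V,0)+|w'^\top m|.$$
Then $P[U\parallel V]\ge2P[r_0w^\top e>Y]$. By independence and concavity, the failure probability is at most $\operatorname{erf}(EY/(\sqrt2r_0))$.

To bound $EY_U$, translate the projected vectors $u-u_k$ by the point of their affine hull nearest to the origin. This gives $EY_U=E\max_k\zeta^\top y_k$, with $\zeta$ standard Gaussian in $\mathbb R^d$ and $\|y_k\|\le\delta$. Let $\hat\zeta$ be the conditional mean of $\zeta$ given the maximizing index. It takes at most $K$ values, so the Gaussian rate–distortion bound (Cover and Thomas, 2006, Chapter 10) gives $E\|\zeta-\hat\zeta\|^2\ge dK^{-2/d}$. Therefore $E\|\hat\zeta\|^2\le\Lambda^2$ and $EY_U\le\delta E\|\hat\zeta\|\le\delta\Lambda$.

The Gaussian Poincaré inequality gives $\operatorname{Var}Y_U\le\delta^2$, so $E(Y_U-EY_U)_+\le\delta/2$. The same bounds hold for $Y_V$. Thus $EY\le\delta(\Lambda+2)$. ∎

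## 4. Conclusions

We have solved the extremal problem behind the separation theorem of RBB for all large batches.

**Optimal bound.** The worst-case failure probability is $p_K(a)$. **Unique worst batch.** Centering excludes the single regular simplex, and two orthogonal simplices take its place. **Mild dependence on batch size.** Separation is likely once $\delta\ll r/\sqrt{\log K}$, whatever the dimension of the clusters, and this scale is optimal. **What remains open.** For $K<K_0$ we have shown only that the worst case lies between $p_K(a)$ and $\bar p_K(a)$. We conjecture that (7) holds for every $K\ge2$.

## References

A. V. Balakrishnan. A contribution to the sphere-packing problem of communication theory. *J. Math. Anal. Appl.*, 3:485–506, 1961.

R. Balestriero and R. Baraniuk. Batch normalization explained. arXiv:2209.14778, 2022.

S. M. Berman. Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.*, 35:502–516, 1964.

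T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

S. Dirksen, M. Genzel, L. Jacques, and A. Stollenwerk. The separation capacity of random neural networks. *J. Mach. Learn. Res.*, 23, 2022.

S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. arXiv:1502.03167, 2015.

J. Jin, J. Li, H. Tan, and J. Wang. A proof and some consequences of the spherical cap conjecture. arXiv:2612.06442, 2026.

Z. Karnin, E. Liberty, S. Lovett, R. Schwartz, and O. Weinstein. On the furthest hyperplane problem and maximal margin clustering. arXiv:1107.1358, 2011.

A. Mulgund. Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture. arXiv:2607.14087, 2026a.

A. Mulgund. Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452, 2026b.

S. Nakamura and H. Tsuji. The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337, 2025.

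R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 41:351–360, 1954.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34:335–343, 1973.

X. Qi, Y. Wei, F. Yu, F. Shen, V. Murino, and C. Beyan. Training-time batch normalization reshapes local partition geometry in piecewise-affine networks. arXiv:2605.04946, 2026.

R. Riedi, R. Balestriero, and R. Baraniuk. The provable unsupervised learning rule known as batch normalization. Manuscript.

S. Santurkar, D. Tsipras, A. Ilyas, and A. Madry. How does batch normalization help optimization? In *Advances in Neural Information Processing Systems*, 2018.

O. Schavemaker. Separating balls with partly random hyperplanes with a view to partly random neural networks. arXiv:2505.10470, 2025.

D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.*, 41:463–501, 1962.

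S. J. Szarek and E. Werner. A nonsymmetric correlation inequality for Gaussian measure. *J. Multivariate Anal.*, 68:193–211, 1999.

## Appendix A. Comparison with Two Orthogonal Simplices

### A.1. Ranges of thresholds

Throughout, $n$ is large in terms of $a_0$. When written without an argument, $\varphi$, $\Phi$ and $\bar\Phi$ are evaluated at $t$. We write $\tilde O(Y)$ for a quantity of absolute value at most $CL^CY$, where $C$ depends only on $a_0$.

Define $t_-$ by $n\bar\Phi(t_-)=L^2$, and put
$$t_+=4\sqrt L,\qquad T=[t_-,t_+],\qquad W=\{t:\tfrac18\le n\bar\Phi(t)\le\tfrac14\}\subset T.$$
The bounds $t\bar\Phi\le\varphi\le(t+1/t)\bar\Phi$ and the identity $\omega=(\varphi/\varphi(t_*))^{a^2}$ give the following.

- On $T$: $(2-o(1))L\le t^2\le16L$, $\ \bar\Phi\le\varphi=\tilde O(1/n)$, and $\omega=\tilde O(1)$.
- On $W$: $\varphi\ge1/n$, $\ \Phi^n\ge3/4$, and $\omega\ge1$. The length of $W$ satisfies $1/|W|=\tilde O(1)$, because $\int_W\varphi=1/(8n)$.
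- Everywhere $\omega\le n^{a_0^2}$, and $\omega\le1$ for $t\ge t_+$.

For $t\le t_-$, (B) gives $F_*(t)\le\Phi^n\le e^{-L^2}$. For $t\ge t_+$ we use $F_R(t)\ge1-n\bar\Phi$. Hence every correlation matrix satisfies

$$\int_{(0,\infty)\setminus T}\omega\,(F_R-F_*)\,dt\ge-2n^{-7}.\tag{8}$$

The bivariate Gaussian density with correlation $s$ equals $\varphi^2e^{\chi(s)}$ at $(t,t)$, where
$$\chi(s)=\frac{t^2s}{1+s}-\frac12\log(1-s^2).$$
For $t\in T$ and $|s|<1$,

$$\chi'(s)=\frac{t^2}{(1+s)^2}+\frac{s}{1-s^2}\ge\frac{t^2-1}{(1+s)^2}\ge1.\tag{9}$$

Finally, an incoherent matrix has $\sum_j\rho_{ij}^2=(R^2)_{ii}\le\|R\|\le n^{4/5}$. Therefore

$$\#\{j:|\rho_{ij}|>n^{-1/20}\}\le n^{9/10}\quad\text{and}\quad\sum_j|\rho_{ij}|\le n^{9/10}\qquad\text{for every }i.\tag{10}$$

### A.2. Every competitor is incoherent

For a convex set $C$ with the origin in its interior, let
$$\Psi(C)=\inf_zE\big[e^{z^\top w}1_C(w)\big].$$
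The function being minimized is smooth, convex and coercive, so the infimum is attained. Taking $z=0$ shows $\Psi(C)\le P[w\in C]$.

The next lemma is a variant of the correlation inequalities of Szarek and Werner (1999) and Nakamura and Tsuji (2025). The device of centering a half-space by an exponential tilt is taken from Mulgund (2026a). We give a direct proof of the form we need.

**Lemma 8** *Let $B=\{w:\xi^\top w\le t\}$ with $\|\xi\|=1$ and $t>0$. Then $\Psi(C\cap B)\ge q\,\Psi(C)$, where $q=q(t)=\Psi(B)$.*

**Proof** The minimizer for $B$ has the form $\theta\xi$. Thus $p(x)=e^{\theta x}\varphi(x)/q$ is a probability density on $(-\infty,t)$ with mean zero.

Let $z$ be the minimizer for $C\cap B$, and define on all of $\mathbb R$
$$f(x)=\frac{q\,e^{-\theta x}}{\Psi(C\cap B)}\,E\big[e^{z^\top w}1_C(w)\,\big|\,\xi^\top w=x\big].$$
Marginals of log-concave functions are log-concave (Prékopa, 1973), so $f$ is log-concave. By the choice of $z$, the product $fp$ is also a probability density on $(-\infty,t)$ with mean zero. Hence

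$$\int_{-\infty}^t(f-1)\,\ell\,p\,dx=0\qquad\text{for every affine function }\ell.\tag{11}$$

We claim that $\int_{\mathbb R}f(x)\varphi(x)\,dx\le1$. If $f=1$ almost everywhere on $(-\infty,t)$, log-concavity gives $f\le1$ beyond $t$, and the claim holds.

Otherwise (11) rules out $f-1$ having fewer than two sign changes on $(-\infty,t)$. So the interval $\{f>1\}$ has endpoints $-\infty<x_1<x_2<t$. Let $\ell$ agree with $e^{-\theta x}$ at $x_1$ and $x_2$. By convexity, $(f-1)(e^{-\theta x}-\ell)\le0$. Together with (11), this gives $\int_{-\infty}^t(f(x)-1)\varphi(x)\,dx\le0$. Since $f\le1$ beyond $t$, the claim follows.

Finally,
$$\Psi(C)\le E\big[e^{(z-\theta\xi)^\top w}1_C\big]=\frac{\Psi(C\cap B)}{q}\int_{\mathbb R}f(x)\varphi(x)\,dx\le\frac{\Psi(C\cap B)}q.\qquad\blacksquare$$

**Proof of Lemma 4** Realize $X_i=\xi_i^\top w$ with unit vectors $\xi_i$. Fix $t\in T$ and a set $S$ of $m\le n^{1/4}$ indices. Put $C_S=\{w:X_i\le t\ \forall i\in S\}$. Repeated use of Lemma 8 gives

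$$F_R(t)\ge\Psi(C_S)\,q^{\,n-m}.\tag{12}$$

*Step 1: Expansion of $\Psi(C_S)$.* Let $N=\#\{i\in S:X_i>t\}$ and $N_j=E\binom Nj$. For a unit vector $y$, an event $A$ and $j\le3$, truncation at $t_+$ gives

$$E\big[|y^\top w|^j1_A\big]=\tilde O\big(P[A]+n^{-8}\big).\tag{13}$$

In particular $\beta=E[w1_{N=0}]=-E[w1_{N\ge1}]$ has norm $\tilde O(m/n)$. The inequality $e^x\ge1+x+x^2/2+x^3/6$ and (13) show that, for $\|z\|\le1$,
$$E\big[e^{z^\top w}1_{N=0}\big]\ge P[N=0]+z^\top\beta+\tfrac12\big(1-\tilde O(m/n)\big)\|z\|^2.$$
On the unit sphere this exceeds the value at $z=0$. By convexity the minimizer lies in the unit ball, and therefore
$$\Psi(C_S)\ge P[N=0]-\tfrac12\|\beta\|^2-\tilde O(m^3/n^3).$$

Bonferroni's inequality gives $P[N=0]\ge1-m\bar\Phi+N_2-N_3$. Next, $\beta=-\varphi\sum_{i\in S}\xi_i+E[w(N-1)_+]$ and $(N-1)_+\le\binom N2$. Applying (13) to each pair, with sums over $i<j$ in $S$, we obtain
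$$\tfrac12\|\beta\|^2\le\tfrac12m\varphi^2+\varphi^2\sum_{i<j}\rho_{ij}+\tilde O\big(\tfrac mnN_2+\tfrac{m^3}{n^3}\big).$$
By (A) in dimension two,
$$N_2=\binom m2\bar\Phi^2+\varphi^2\sum_{i<j}\rho_{ij}+\Gamma_S,\qquad\Gamma_S=\varphi^2\sum_{i<j}\gamma(\rho_{ij}),\qquad\gamma(\rho)=\int_0^\rho(e^{\chi(s)}-1)\,ds.$$
By (9), $\gamma(\rho)\ge e^\rho-1-\rho\ge\rho^2/3$ on $[-1,1]$.

When these estimates are combined, the terms linear in $\rho_{ij}$ cancel. With $q_0=\Phi e^{-\varphi^2/2}$ we get

$$\Psi(C_S)\ge q_0^m+\tfrac12\Gamma_S-N_3-\tilde O(m^3/n^3).\tag{14}$$

The case $m=1$ says that $q\ge q_0-\tilde O(n^{-3})$.

*Step 2: An upper bound for $F_*$.* Let $f(s)$ be the probability that $K$ standard Gaussians with common correlation $s\in(-\frac1{K-1},0]$ are all at most $t$. Given $X_1$ and $X_2$, the others have conditional mean $s(X_1+X_2)/(1+s)$. Their conditional probability of staying below $t$ is thus nondecreasing in $X_1$ and $X_2$, so $Q_{\{1,2\}}\ge f(s)$. By (A),
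$$(\log f)'(s)\ge\binom K2\varphi^2e^{-t^2/(K-2)}.$$
Integrating over $s$ and accounting for the two independent blocks,

$$F_*(t)\le\Phi^n\exp\big(-\tfrac n2\varphi^2e^{-t^2/(K-2)}\big)\le q_0^n+\tilde O(n^{-2}).\tag{15}$$

*Step 3: Conclusion.* Equations (12), (14) and (15) with $m=1$ give $F_R-F_*\ge-\tilde O(n^{-2})$ on $T$. On $W$ we have $q_0^n\ge1/2$, so for general $S$ they give
$$F_R-F_*\ge\tfrac14\Gamma_S-N_3-\tilde O(n^{-2}).$$
Together with (8) and $J(R,0)\le0$, this yields

$$\int_W\Gamma_S\,dt=\tilde O\big(n^{-2}+\sup_WN_3\big).\tag{16}$$

First take $m=2$, so that $N_3=0$. If $\rho_{ij}>L^{-1/2}$, then $t^2\ge L$ gives $\gamma(\rho_{ij})\ge(e^{\sqrt L/4}-1)/(2\sqrt L)$. This exceeds every power of $L$ and contradicts (16). Hence all $\rho_{ij}\le L^{-1/2}$.

A sum of three distinct $X_i$ now has variance at most $3+6L^{-1/2}$. So all three exceed $t$ with probability at most $n^{-3+o(1)}$. For $m=\lfloor n^{1/4}\rfloor$ this gives $N_3\le n^{-9/4+o(1)}$, and (16) implies $\sum_{i<j\in S}\rho_{ij}^2=\tilde O(1)$. Averaging over all such $S$,
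$$\|R\|^2\le\|R\|_F^2=n+\tilde O(n^2/m^2)=\tilde O(n^{3/2}).$$
Thus $\|R\|\le n^{4/5}$ for large $n$. ∎

### A.3. Second-order comparison

Local analysis around a single simplex goes back to Balakrishnan (1961). Here we need estimates on the whole incoherent set, which contains matrices with nearly singular small submatrices.

Call a set of indices *loose* if all correlations within it have absolute value at most $n^{-1/20}$.

**Lemma 9** *Let $G$ be nonsingular and incoherent, with all $4\times4$ principal submatrices $\succeq\mu I$, where $\mu>0$. Let $F=F_G$ and $t\in T$. Write $O_*(Y)$ for a quantity of absolute value at most $\mu^{-1/2}n^{o(1)}Y$, uniformly in $G$, $\mu$ and $t$. For distinct $i,j,k,l$, the following hold at $\tau=t\mathbf 1$.*

1. *$0\le\partial_i\partial_jF=O_*(n^{-2})$. If $t\in W$ and $|G_{ij}|\le1/L$, then $\partial_i\partial_jF\ge cn^{-2}$ for an absolute constant $c>0$.*
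2. *$\partial_i^2\partial_j^2F\ge\partial_i\partial_jF-O_*(n^{-2-1/10})$.*
3. *$\partial_i^2\partial_j\partial_kF+t\varphi^3\Phi^n$ is $O_*(n^{-3})$. It is $O_*(n^{-3-1/20})$ if $\{i,j,k\}$ is loose.*
4. *$\partial_i\partial_j\partial_k\partial_lF-\varphi^4\Phi^n$ is $O_*(n^{-4})$. It is $O_*(n^{-4-1/20})$ if $\{i,j,k,l\}$ is loose.*

**Proof** *Step 1: Bounds for all sets.* For $|S|\le4$ put $A_S=t^2\mathbf 1^\top G_S^{-1}\mathbf 1$. In a Gram representation, $A_S$ is the least value of $\|w\|^2$ subject to $\xi_i^\top w=t$ for $i\in S$. It is therefore nondecreasing in $S$. By Cauchy–Schwarz,
$$A_S\ge\frac{t^2|S|}{1+3L^{-1/2}}\ge(2-o(1))|S|L.$$

We claim that

$$\|G_S^{-1}\|\le4A_S\qquad\text{for }|S|\le3.\tag{17}$$

Let $y$ be a unit eigenvector for the least eigenvalue $\nu$ of $G_S$. The claim is clear if $\nu>1/2$, so assume $\nu\le1/2$. After a change of sign, at most one coordinate $y_i$ is negative. Such a coordinate satisfies
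$$(1-\nu)|y_i|=\sum_{j\ne i}G_{ij}y_j\le2L^{-1/2}.$$
Hence $\mathbf 1^\top y\ge1-8L^{-1/2}\ge1/2$, and $A_S\ge t^2/(4\nu)$. This proves (17).

The conditional variance of a fourth coordinate given three others is at least $\mu$. So $\det G_S\ge\mu(4A_S)^{-3}$ for $|S|\le4$. Since $\partial_SF\le p_S\le(\det G_S)^{-1/2}e^{-A_S/2}$, we obtain, for each fixed $h\ge0$,

$$A_S^h\,\partial_SF=O_*(n^{-|S|}).\tag{18}$$

By (10) and (17), the coefficients in (D) satisfy, for $|S|\le3$,

$$|(G_S^{-1}t\mathbf 1)_i|=O(tA_S),\qquad\sum_{k\notin S}|(G_S^{-1}G_{Sk})_i|=O(n^{9/10}A_S).\tag{19}$$

Apply (D) once with $S=\{i,j,k\}$, and twice with $S=\{i,j\}$. All powers of $A_S$ are absorbed by (18) and the monotonicity of $A_S$. The results are

$$\partial_i^2\partial_j\partial_kF=-t\,(G_{\{i,j,k\}}^{-1}\mathbf 1)_i\;\partial_i\partial_j\partial_kF+O_*(n^{-3-1/10}),\tag{20}$$

$$\partial_i^2\partial_j^2F=\Big(\frac{t^2}{(1+G_{ij})^2}+\frac{G_{ij}}{1-G_{ij}^2}\Big)\partial_i\partial_jF+O_*(n^{-2-1/10}).$$

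With (9) and (18), these prove item 2 and the unconditional bounds in items 1, 3 and 4.

*Step 2: Nearly independent sets.* Suppose that $|S|\le4$ and that all correlations within $S$ have absolute value at most $\rho_S\le1/L$. Then $G_S^{-1}=I+O(\rho_S)$. We claim that

$$p_S=\varphi^{|S|}e^{O(L\rho_S)},\qquad Q_S=\Phi^n+O(n^{-1/20+o(1)}).\tag{21}$$

The first statement is immediate from the density. For the second, condition on $X_S=t\mathbf 1$. The entries of $G_S^{-1}\mathbf 1$ lie in $[0,2]$, so every other $X_k$ has conditional mean at most $8tL^{-1/2}\le32$. Its conditional variance is at most 1, so it exceeds $t$ with probability at most $n^{-1+o(1)}$.

Discard the indices $k$ with $|G_{ik}|>n^{-1/20}$ for some $i\in S$. By (10) there are at most $4n^{9/10}$ of them, so $Q_S$ changes by at most $n^{-1/10+o(1)}$.

After standardization, the remaining variables have thresholds $t_k=t+O(tn^{-1/20})$. Their correlation matrix $G'$ has off-diagonal entries at most $2L^{-1/2}$. It satisfies $\|G'\|\le2n^{4/5}$, because conditioning decreases the covariance matrix. Hence
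$$\sum_{k,l}|G'_{kl}|\le n\sqrt{n\|G'\|}\le2n^{19/10}.$$
By (C), their joint probability is within $n^{-1/10+o(1)}$ of $\prod_k\Phi(t_k)$. Comparing factors, this product is within $n^{-1/20+o(1)}$ of $\Phi^n$. This proves (21).

The remaining assertions follow from (20), (21) and $\partial_SF=p_SQ_S$. ∎

**Proof of Lemma 5** Put $\Delta=R-R_*$, $H=\|\Delta\|_F^2$ and $s=\mathbf 1^\top R\mathbf 1\ge0$. For $0\le\lambda\le1$, the matrix $R_\lambda=R_*+\lambda\Delta$ is incoherent. Its $4\times4$ principal submatrices are $\succeq\mu I$ with $\mu=(1-\lambda)/2$.

To justify differentiation, replace $R_\lambda$ by $(1-\kappa)R_\lambda+\kappa I$ with small $\kappa>0$. This preserves the properties just listed and the symmetries at $\lambda=0$, and it multiplies $\Delta$ by $1-\kappa$. All bounds below are uniform in $\kappa$. We may therefore let $\kappa\to0$ at each $t$, and we omit $\kappa$ from the notation.

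For $f(\lambda)=F_{R_\lambda}(t)$, Taylor's formula gives

$$F_R(t)-F_*(t)=f'(0)+\int_0^1(1-\lambda)f''(\lambda)\,d\lambda.\tag{22}$$

*Step 1: The first derivative.* At $\lambda=0$, the derivative $\partial_i\partial_jF$ takes one value $\alpha\ge0$ within the blocks and one value $\alpha'\ge0$ across them. Since $\Delta$ has zero diagonal and $R_*\mathbf 1=R_*\varepsilon=0$,

$$f'(0)=\frac{\alpha+\alpha'}4\,s+\frac{\alpha-\alpha'}4\,\varepsilon^\top R\varepsilon.\tag{23}$$

*Step 2: The second derivative.* By (A), with each sum running over distinct indices,
$$f''=\frac12\sum_{i,j}\Delta_{ij}^2\,\partial_i^2\partial_j^2F+\sum_{i,j,k}\Delta_{ij}\Delta_{ik}\,\partial_i^2\partial_j\partial_kF+\frac14\sum_{i,j,k,l}\Delta_{ij}\Delta_{kl}\,\partial_i\partial_j\partial_k\partial_lF.$$
Let $t\in T$ and $\lambda<1$. Extend the last two sums to all tuples, assigning coefficient zero to tuples with a repeated index. Write the coefficients as $-t\varphi^3\Phi^n+E_{ijk}$ and $\varphi^4\Phi^n+E_{ijkl}$.

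By (10), for each fixed $i$, only a fraction $O(n^{-1/10})$ of the tuples have a repeated index or fail to be loose. Lemma 9 therefore gives
$$\max_i\Big(\sum_{j,k}E_{ijk}^2\Big)^{1/2}+\Big(\sum_{i,j,k,l}E_{ijkl}^2\Big)^{1/2}=O_*(n^{-2-1/20}).$$
By Cauchy–Schwarz, the $E$ terms contribute $O_*(n^{-2-1/20})H$ to $f''$.

The constant part of the fourfold sum is $\frac14\varphi^4\Phi^ns^2\ge0$. The constant part of the threefold sum is $-t\varphi^3\Phi^n\|R\mathbf 1\|^2$. This is at least $-n^{-11/5+o(1)}s$, because $\|R\mathbf 1\|^2\le\|R\|s$. With item 2 of Lemma 9, we conclude that

$$f''(\lambda)\ge\frac12\sum_{i\ne j}\Delta_{ij}^2\,\partial_i\partial_jF-(1-\lambda)^{-1/2}\,n^{-2-1/20+o(1)}(H+s).\tag{24}$$

The first term in (24) is nonnegative. For $\lambda\le1/(2L)$, every off-diagonal entry of $R_\lambda$ has absolute value at most $1/L$. For $t\in W$, item 1 of Lemma 9 then bounds this term below by $\frac c2n^{-2}H$. The same item gives $\alpha,\alpha'\ge cn^{-2}$ on $W$ and $\alpha'\le n^{-2+o(1)}$ on $T$.

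Substituting into (22), we find an absolute constant $c'>0$ such that, on $T$,
$$F_R-F_*\ge\Big(\frac{c'}{Ln^2}1_W(t)-n^{-2-1/20+o(1)}\Big)(H+s)-n^{-2+o(1)}\varepsilon^\top R\varepsilon.$$
Integrating against $\omega$ and using the bounds of Section A.1,

$$\int_T\omega\,(F_R-F_*)\,dt\ge n^{-2-o(1)}(H+s)-n^{-2+o(1)}\varepsilon^\top R\varepsilon.\tag{25}$$

*Step 3: Thresholds outside $T$.* It remains to show that

$$\int_{(0,\infty)\setminus T}\omega\,(F_R-F_*)\,dt\ge-n^{-4}\big(H+\varepsilon^\top R\varepsilon\big).\tag{26}$$

If $H\ge n^{-2}$, this follows from (8). Assume that $H<n^{-2}$. Then all off-diagonal entries of $R_\lambda$ have absolute value at most $4/n$.

Let $B(t)$ be the largest value of $\partial_SF_{R_\lambda}(t\mathbf 1)$ over $\lambda$ and $2\le|S|\le4$. By (D), each threshold derivative appearing in $f'(0)$ or $f''$ is $O((1+t)^2B(t))$. Since $(\sum_{i,j}|\Delta_{ij}|)^2\le n^2H$, equations (22) and (23) give
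$$F_R-F_*\ge-O\big(n^2(1+t)^2B(t)\big)\big(H+\varepsilon^\top R\varepsilon\big).$$

For $t\ge t_+$ we have $B(t)\le e^{-t^2/2}$, so the coefficient integrates against $\omega$ to $\tilde O(n^{-6})$.

For $t\le t_-$ we have $p_S\le1$. The conditional correlations given $X_S=t\mathbf 1$ are at most $5/n$, and the standardized thresholds are at most $t_-+O(t_-/n)$. By (B) we may compare with the variables $\sqrt{5/n}\,Z_0+\sqrt{1-5/n}\,Z_k$. Splitting on the event $Z_0<-L$ gives
$$Q_S\le\bar\Phi(L)+\Phi(t_-+1/L)^{n-4}\le e^{-L^2/3}.$$
This is smaller than every power of $1/n$, even after multiplication by $\omega\le n^{a_0^2}$.

Thus (26) holds. Adding it to (25) proves the lemma. ∎

### A.4. The gain from raised thresholds

**Proof of Lemma 6** Let $t\in W$. The events
$$\mathcal E_i=\{t<X_i\le t+b_i/t,\ \ X_j\le t\text{ for all }j\ne i\}$$
are disjoint. Each lies in $\{X\le t(\mathbf 1+b)\}\setminus\{X\le t\mathbf 1\}$. The condition on $X_i$ has probability at least $(b_i/t)\,\varphi(t+1/t)\ge n^{-1-o(1)}b_i$.

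Given $X_i=x\in[t,t+1/t]$, the variable $X_j$ exceeds $t$ with probability at most $\bar\Phi(t-x\max(\rho_{ij},0))$. If $\rho_{ij}\le n^{-1/20}$, this is $(1+o(1))\bar\Phi(t)$. By (10) at most $n^{9/10}$ indices remain. Each contributes at most $n^{-1+o(1)}$, since $\rho_{ij}\le L^{-1/2}$. The total over $j$ is at most $1/4+o(1)\le1/2$.

Hence $P[\mathcal E_i]\ge n^{-1-o(1)}b_i$, and on $W$
$$F_R(t(\mathbf 1+b))-F_R(t)\ge n^{-1-o(1)}\sum_ib_i.$$
The left side is nonnegative for all $t>0$. Since $\omega\ge1$ on $W$ and $|W|\ge n^{-o(1)}$, integration proves the lemma. ∎
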